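# Mean estimation with data missing at random: the minimax rate on every set of functional covariables, with adaptation at no cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar response is missing at random given a covariable that lies in a subset $\mathcal S$ of a separable semi-metric space and has an otherwise arbitrary, unknown law. We assume that the propensity score is bounded below, that the conditional second moment of the response is bounded, and that the regression and the propensity score are Lipschitz of orders $b_r$ and $b_\pi$. For every $\mathcal S$ and every sample size $n$, we determine the minimax absolute error for the mean response, up to constants that depend on neither. It equals $n^{-1/2}$ plus a weighted packing functional of $\mathcal S$. A single estimate, which uses the covariables only through their distances, attains this rate without knowledge of $\mathcal S$, $b_r$ or $b_\pi$. Uniform root-$n$ consistency is possible exactly when the covering numbers of $\mathcal S$ are $O(\varepsilon^{-2(b_r+b_\pi)})$. For positive orders, uniformly efficient estimation is possible exactly when they are $o(\varepsilon^{-2(b_r+b_\pi)})$.

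**Keywords:** adaptive estimation; functional covariable; minimax rate; missing at random; nearest neighbours; root-$n$ consistency

## 1. Introduction

Suppose that a curve $X$ is recorded for each member of a sample, whereas a real response $Y$ is recorded only when an indicator $A$ equals one. If $Y$ and $A$ are independent given $X$, the response is missing at random (MAR) and $\mu=\mathbb E[Y]$ is identified. It can be estimated through the regression $r(x)=\mathbb E[Y|X=x]$, through the propensity score $\pi(x)=\mathbb E[A|X=x]$, or through the doubly robust combination of both [1].

Ferraty, Sued and Vieu [2] proved that kernel estimates of the first two kinds are root-$n$ consistent when $X$ takes values in a subset $\mathcal S$ of a semi-metric space. They assume that $r$ and $\pi$ are Lipschitz of orders $b_r$ and $b_\pi$, together with small-ball, entropy and bandwidth conditions. Kurisu, Otsu and Xu [3] later obtained asymptotic normality for a kernel weighting estimate with functional covariables. The conditions of [2] are more restrictive than they appear. As we check in Section 5.1, they force the covering numbers of $\mathcal S$ to be $o(\varepsilon^{-b_r})$, or $o(\varepsilon^{-b_\pi})$ for the weighting estimate. They therefore leave open what can be achieved on larger sets, including all sets of infinite box dimension.

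More is known on $[0,1]^p$ when $X$ has a density bounded above and below. Robins et al. [4,5] showed that root-$n$ estimation requires $b_r+b_\pi\ge p/2$, and found the rate below this threshold for smooth enough densities. In that regime, adapting to unknown smoothness costs a logarithmic factor [6]. Above the threshold, efficient estimation needs no smoothness of the density [7]. Newey and Robins [8] and McClean et al. [9] obtain related results by fitting the two nuisance functions on separate subsamples, in [9] with nearest neighbours among other methods. Matching estimates are studied in [10,11], and the effect of a rough density on neighbouring problems in [12,13].

For a covariable with $k$ categories and an arbitrary law, Zeng et al. [14] proved the lower bound $n^{-1/2}+k/(n\log n)$ when $k\lesssim n\log n$. A matching estimate is reported by Tan and Syrgkanis [15]. These two works and [9] are the closest to ours in method.

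This paper solves the problem for every set $\mathcal S$, with the law of $X$ left free. The upper and lower bounds agree up to constants at every sample size, and no dimension, doubling or small-ball condition is imposed. One estimate attains them for all sets and all orders of smoothness, so in this model adaptation costs only a constant factor. The rate is a packing functional that involves all scales at once. An example shows that the order of the covering numbers does not determine it.

Section 2 describes the estimate and Section 3 contains the theorems. Section 4 computes the rate in examples, and Section 5 discusses the hypotheses. The technical lemmas are proved in the appendix.

## 2. The functional MAR model and the estimate

### 2.1. The model

Let $(\mathcal F,d)$ be a separable semi-metric space with its Borel σ-field. Thus $d$ has all the properties of a metric, except that it may vanish at distinct points. We take $d\le1$, replacing $d$ by $\min(d,1)$ if necessary. Balls $B(x,\varepsilon)$ are open.

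The variables $O_i=(X_i,Y_i,A_i)$, $i\le n$, are independent with law $P$, and we observe $(X_i,A_i,A_iY_i)$. A unit with $A_i=1$ is a *respondent*. To break ties, each unit receives an independent uniform variable $U_i$ on $(0,1)$. Write $W_i=(X_i,U_i)$ and $w=(x,u)$. The letter $\nu$ denotes the law of $X$ or of $W$, according to context.

Put $a=1/\pi$. For functions $\tilde r,\tilde a$ of $w$, the doubly robust score of [1] is
$$\varphi(O;\tilde r,\tilde a)=\tilde r(W)+A\,\tilde a(W)\{Y-\tilde r(W)\}.$$
Under MAR,
$$\mathbb E[\varphi(O;\tilde r,\tilde a)\,|\,W=w]=r(x)-\pi(x)\{\tilde r(w)-r(x)\}\{\tilde a(w)-a(x)\}.\tag{1}$$
We use six disjoint folds $I_1,\dots,I_6$ of size $m=\lfloor n/6\rfloor$. If $n<48$, our estimate is simply $0$.

### 2.2. Ordering the neighbours of a curve

In a general space, one observation can be the nearest neighbour of all the others. Averaging nearest-neighbour predictions then does not reduce their variance. We avoid this by modifying the order in which neighbours are searched. The modification uses a tree of cells, in the manner of Christ [16], built on the *pilot points* $X_i$, $i\in I_1$.

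For $0\le j\le n$, let $\varepsilon_j=4^{-j}$. Choose greedily a maximal set $\mathcal Z_j$ of pilot points with pairwise distances larger than $\varepsilon_j$. Every pilot point is within $\varepsilon_j$ of $\mathcal Z_j$, and $\mathcal Z_0$ has one element. The *parent* of a point of $\mathcal Z_{j+1}$ is its nearest point in $\mathcal Z_j$. Ties are broken by sample index.

For $x\in\mathcal F$, let $J(x)$ be the largest $j\le n$ with $d(x,\mathcal Z_j)\le2\varepsilon_j$. Let $z_{J(x)}(x)$ be the point of $\mathcal Z_{J(x)}$ nearest to $x$, and let $z_j(x)$ be the parent of $z_{j+1}(x)$ for $j<J(x)$. The word $(z_0(x),\dots,z_{J(x)}(x))$ is the *address* of $x$. Define
$$\Gamma_j(x)=\begin{cases}\{x':J(x')\ge j,\ z_j(x')=z_j(x)\},& j\le J(x),\\ B(x,\varepsilon_j/2),& J(x)<j\le n.\end{cases}$$
In the first case, $\Gamma_j(x)$ is called the *cell* of level $j$ and centre $z_j(x)$. Since $\Gamma_0(x)=\mathcal F$, we may put
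$$\lambda(x,x')=\max\{j:x'\in\Gamma_j(x)\}.$$
Downward induction gives $d(x,z_j(x))\le2\varepsilon_j$. Hence
$$\lambda(x,x')\ge j\quad\Longrightarrow\quad d(x,x')\le4\varepsilon_j.\tag{2}$$

Let $\sigma(w)$ be $u$ plus the rank of the address of $x$ in dictionary order. Each cell is then the inverse image of an interval under $\sigma$. Seen from $w$, we say that $w'$ *precedes* $w''$, written $w'\prec_w w''$, if $\lambda(x,x')>\lambda(x,x'')$, or if these levels are equal and $|\sigma(w')-\sigma(w)|<|\sigma(w'')-\sigma(w)|$. The law of $\sigma(W)$ has no atoms, so ties have probability zero.

### 2.3. Extrapolated nearest-neighbour estimates

For $t\le m$, define two estimates at $w$, using the order $\prec_w$.

- Among the first $t$ units of $I_4$, take the respondent that precedes all other respondents. Let $\hat r_t(w)$ be its response, or $0$ if there is no respondent.
- Among the first $t$ units of $I_5$, count the non-respondents that no respondent precedes. Let $\hat a_t(w)$ be this count plus one.

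The second is a local form of inverse binomial sampling [17]. Fitting the two on separate folds follows [8,9].

We next extrapolate in $t$. Let $T_L$ be the Chebyshev polynomial of degree $L\ge1$, and set
$$h_L(z)=\frac{1-T_L(z)}{1-z},\qquad \Phi_L(z)=\frac{\int_0^z h_L^4}{\int_0^1h_L^4}=\sum_{l=1}^{4L}c_{L,l}z^l .$$
Note that $\sum_lc_{L,l}=1$. With $q_L=\lfloor m/(4L)\rfloor$, put
$$\hat r^{(L)}=\sum_lc_{L,l}\,\hat r_{lq_L},\qquad \hat a^{(L)}=\sum_lc_{L,l}\,\hat a_{lq_L}.$$
These have roughly the bias of a nearest-neighbour rule with $nL$ observations, at a cost in variance that is exponential in $L$. Enlarging the effective sample size by polynomials is an idea from the estimation of discrete functionals [18,19].

### 2.4. Choosing the degree

A high degree is used only at the most isolated curves, where it adds little variance. Let
$$\Lambda=10^{16},\qquad \kappa(u)=1+\lfloor\tfrac14\log_\Lambda\max(u,1)\rfloor,\qquad \bar L=\kappa(n).$$
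For $n\ge48$ we have $m\ge8\bar L^2$. For $L\le\bar L$, let $\lambda_L(x)$ be the maximum of $\lambda(x,X_i)$ over the first $\lfloor m/L^2\rfloor$ units of $I_2$. Rank it as in conformal prediction [20]:
$$\hat\alpha_L(x)=\frac{1+\#\{i\in I_3:\lambda_L(X_i)\le\lambda_L(x)\}}{m+1}.$$
For $1\le k\le\bar L$, define
$$L_k(x)=\max\{L\le\bar L:\hat\alpha_L(x)\le\Lambda^{k-L}\},\qquad
\hat\mu_k=\frac1m\sum_{i\in I_6}\varphi\big(O_i;\hat r^{(L_k(X_i))},\hat a^{(L_k(X_i))}\big).$$
The degree $L_k(x)$ is at least $k$ and is non-decreasing in $k$.

Finally, we apply a variant of Lepski's method [21]. Let $\tau_k=\Lambda^k/\sqrt n$. Start from $\hat\mu_1$ and project it successively on the intervals $[\hat\mu_k-\tau_k,\hat\mu_k+\tau_k]$, for $k=1,\dots,\bar L$. The result is our estimate $\hat\mu$.

### 2.5. Assumptions and notation

Fix $b_r,b_\pi\ge0$ with $b=b_r+b_\pi>0$, and fix $\pi_0\in(0,1)$ and $M\ge1$. For a non-empty Borel set $\mathcal S\subseteq\mathcal F$, let $\mathcal P(\mathcal S)$ be the class of laws satisfying:

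**H0** $\mathbb P(X\in\mathcal S)=1$.

**H1** $Y$ and $A$ are independent given $X$, and $\pi(X)\ge\pi_0$ almost surely.

**H2** $\mathbb E[Y^2|X]\le M$ almost surely.

**H3** For all $x,x'$ in some set of $\nu$-probability one,
$$|r(x)-r(x')|\le M d(x,x')^{b_r},\qquad|\pi(x)-\pi(x')|\le Md(x,x')^{b_\pi}.$$

We use the convention $d^0=1$, so order zero imposes no continuity. The letters $C,c$ denote positive constants that depend only on $(b_r,b_\pi,\pi_0,M)$. The least number of balls of radius $\varepsilon$ that cover $\mathcal S$ is $N(\varepsilon)$, possibly infinite.

**Definition 1.** Let $\ell_n(\delta)=\log(e+n\delta^{2b})$. A *weighted packing* of $\mathcal S$ is a finite family of points $x_i\in\mathcal S$, radii $\delta_i\in(0,1]$ and weights $p_i\ge0$ such that
$$d(x_i,x_{i'})\ge\delta_i\ \ (i'\ne i),\qquad \sum_ip_i\le1,\qquad p_i\le\frac1{n\,\ell_n(\delta_i)}.$$
Taking the supremum over weighted packings, we put
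$$\Psi_n=\sup\sum_ip_i\delta_i^{\,b},\qquad R_n=n^{-1/2}+\Psi_n .$$

**Remark 1.** Covering numbers give the bounds
$$\sup_{0<\varepsilon\le1}\varepsilon^b\min\Big\{1,\frac{N(\varepsilon)}{n\ell_n(\varepsilon)}\Big\}\le\Psi_n\le\int_0^1b\varepsilon^{b-1}\min\Big\{1,\frac{N(\varepsilon/2)}{n\ell_n(\varepsilon)}\Big\}d\varepsilon.\tag{3}$$
For the first, put equal weights on finite subsets of a maximal $\varepsilon$-separated set, which has at least $N(\varepsilon)$ points. For the second, note that at most $N(\varepsilon/2)$ indices have $\delta_i\ge\varepsilon$, and that each has weight at most $1/(n\ell_n(\varepsilon))$.

## 3. Minimax rate and root-$n$ consistency

**Theorem 1.** *For every non-empty Borel set $\mathcal S\subseteq\mathcal F$ and every $n\ge1$, the following hold, with constants depending only on $(b_r,b_\pi,\pi_0,M)$.*

*(a) The estimate $\hat\mu$, which depends on none of $\mathcal S,b_r,b_\pi,\pi_0,M$, satisfies*
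$$\sup_{P\in\mathcal P(\mathcal S)}\mathbb E|\hat\mu-\mu|\le CR_n .$$

*(b) Every estimate $T$, possibly randomized and depending on all these quantities, satisfies*
$$\sup_{P\in\mathcal P(\mathcal S)}\mathbb P(|T-\mu|\ge cR_n)\ge1/4 .$$

For a fixed set, we obtain necessary and sufficient conditions.

**Theorem 2.** *Fix $\mathcal S$, and understand each convergence uniformly over $\mathcal P(\mathcal S)$.*

*(a) Consistent estimates exist if and only if $N(\varepsilon)<\infty$ for every $\varepsilon>0$. In that case $\hat\mu$ is consistent.*

*(b) Estimates with $\sqrt n(T_n-\mu)=O_P(1)$ exist if and only if $N(\varepsilon)=O(\varepsilon^{-2b})$ as $\varepsilon\to0$. In that case $\hat\mu$ has this property.*

*(c) Let $b_r,b_\pi>0$. Estimates $\tilde\mu$, allowed to depend on the class, such that*
$$\tilde\mu=\frac1n\sum_{i=1}^n\varphi(O_i;r,a)+o_P(n^{-1/2})\tag{4}$$
*exist if and only if $N(\varepsilon)=o(\varepsilon^{-2b})$.*

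Under (4), $\sqrt n(\tilde\mu-\mu)$ is asymptotically normal with variance $\operatorname{Var}r(X)+\mathbb E[\operatorname{Var}(Y|X)/\pi(X)]$. This is the usual semiparametric efficiency bound [1,22].

The lemmas stated within the following proofs are established in the appendix.

*Proof of Theorem 1.* Part (a) is trivial for $n<48$, so we assume $n\ge48$ in steps (i)–(iv).

(i) *Preliminary results.* Let $\mathcal G_1$ be the σ-field generated by the first fold, and $\mathcal G$ the one generated by the first three. Define
$$F(w,w')=\nu\{w'':w''\prec_ww'\},\qquad v_j(x)=\nu\{x':\lambda(x,x')\ge j\},\qquad y_j(x)=n\ell_n(\varepsilon_j)v_j(x).$$
The first lemma contains all the geometry. Its part (a) plays the role of Stone's lemma [23], which is not available in a general space.

**Lemma 3.** *Almost surely:*

*(a) For all $s>0$ and $w'$, $\int e^{-sF(w,w')}\nu(dw)\le\eta(x')+2/s$, where $\eta$ is $\mathcal G_1$-measurable and $\mathbb E[\eta(x')^3]\le6/m^3$ for each $x'$.*

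*(b) For $y\ge1$, $\sum_{j=0}^n\varepsilon_j^b\,\nu\{y_j\le y\}\le Cy\Psi_n$.*

*(c) For $g>0$, $\nu\{v_j\le g\}\le2gN(\varepsilon_j/4)$.*

**Lemma 4.** *We have $\sum_l|c_{L,l}|\le C81^L$, and $\Phi_L(e^{-y})\le C\min\{1,(L^2y)^{-3}\}$ for $y\ge0$.*

**Lemma 5.** *Let $\Phi(z)=\sum_lc_lz^l$ be a polynomial that increases on $[0,1]$ from $0$ to $1$, and let $q\ge1$ be an integer with $q\deg\Phi\le m$. Put $\bar r=\sum_lc_l\mathbb E[\hat r_{lq}|\mathcal G]$, $\bar a=\sum_lc_l\mathbb E[\hat a_{lq}|\mathcal G]$ and*
$$\beta(x)=n^{-1}+\sum_{j=1}^n\varepsilon_j^b\,\Phi(e^{-\pi_0qv_j(x)}).$$
*Then $|\bar r-r|\le C\beta^{b_r/b}$ and $|\bar a-a|\le C\beta^{b_\pi/b}$, $\nu$-almost everywhere.*

**Lemma 6.** *Let $\omega$ be a $\mathcal G$-measurable random function of $w$ with $|\omega|\le1$, and let $\bar\omega=\mathbb E\int|\omega|d\nu$. For $2\le t,t'\le m$, let $H$ be any of*
$$\int\omega\pi(\hat r_t-r)d\nu,\quad\int\omega\pi(\hat a_{t'}-a)d\nu,\quad\int\omega\pi(\hat r_t-r)(\hat a_{t'}-a)d\nu,\quad\frac1m\sum_{i\in I_6}\omega(W_i)\varphi(O_i;\hat r_t,\hat a_{t'}).$$
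*Then $\mathbb E\operatorname{Var}(H|\mathcal G)\le C\bar\omega^{1/2}/\min(t,t')$.*

(ii) *The stochastic terms.* Let $Z_k=\hat\mu_k-\mathbb E[\hat\mu_k|\mathcal G]$. A new covariable $X$ is exchangeable with those of $I_3$, so $\mathbb P(\hat\alpha_L(X)\le\alpha)\le\alpha$ for all $\alpha\ge0$. Hence $\omega=\mathbf 1\{L_k=L\}$ has $\bar\omega\le\Lambda^{k-L}$.

The score is affine in each nuisance function and $\sum_lc_{L,l}=1$. Therefore
$$\hat\mu_k=\sum_{L=k}^{\bar L}\sum_{l,l'}c_{L,l}c_{L,l'}\,\frac1m\sum_{i\in I_6}\mathbf 1\{L_k(X_i)=L\}\,\varphi(O_i;\hat r_{lq_L},\hat a_{l'q_L}).$$
We have $q_L\ge cn/L$ and $81^2<\Lambda^{1/4}$. Lemmas 4 and 6 and Minkowski's inequality give
$$(\mathbb EZ_k^2)^{1/2}\le C\sum_{L\ge k}81^{2L}\Lambda^{(k-L)/4}\sqrt{L/n}\le C\Lambda^{k/4}n^{-1/2}.\tag{5}$$

(iii) *The bias.* Folds $I_4$ and $I_5$ are independent given $\mathcal G$. Thus (1) and Lemmas 4 and 5 give $|\mathbb E[\hat\mu_k|\mathcal G]-\mu|\le CB_k$, where
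$$B_k=n^{-1}+\sum_{j=1}^n\varepsilon_j^b\int\min\{1,(nL_kv_j)^{-3}\}\,d\nu .$$
The bound $B_k$ is non-increasing in $k$. Put $\varrho=\max(1,\sqrt n\Psi_n)$ and $k_*=\kappa(\varrho^2)$. Since $\Psi_n\le1$, we have $k_*\le\bar L$. We claim that, for all $x$ and $j$,
$$\mathbb E\big[\min\{1,(nL_{k_*}(x)v_j(x))^{-3}\}\,\big|\,\mathcal G_1\big]\le C\min\{1,y_j(x)^{-2}\}.\tag{6}$$

Let $u=\sqrt n\,\varepsilon_j^b$ and $L=\kappa(u)\le\bar L$, so that $cL\le\ell_n(\varepsilon_j)\le CL$. The event $\{L_{k_*}(x)\ge L\}$ contributes at most the right side of (6). If $u\le\varrho^2$, this event is certain.

Suppose then that $u>\varrho^2$. If $L_{k_*}(x)<L$, we have $\hat\alpha_L(x)>\Lambda^{-L}$. This requires either $\lambda_L(x)\ge j$ or
$$\Upsilon:=\frac{1+\#\{i\in I_3:\lambda_L(X_i)<j\}}{m+1}>\Lambda^{-L}.$$
Given $\mathcal G_1$, the first event has probability at most $nv_j(x)/L^2$. For the second, Lemma 3(b) implies $\nu\{y_j\le y\}\le C(1+y)\varrho/u$ for all $y\ge0$. Consequently,
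$$\mathbb E[\Upsilon|\mathcal G_1]\le\frac1m+\int e^{-cy_j/L^3}d\nu\le CL^3\varrho/u\le CL^3u^{-1/2}.$$
As $\Lambda^L\le\Lambda u^{1/4}$, Markov's inequality bounds the probability of the second event by $CL^3u^{-1/4}\le CL^{-2}$. Using $L_{k_*}\ge1$, the two events together contribute at most
$$C\,\frac{nv_j(x)+1}{L^2}\min\{1,(nv_j(x))^{-3}\}\le C\{nLv_j(x)\}^{-2}.$$
The left side of (6) is also at most one, so (6) follows.

Since $\min(1,y_j^{-2})=\int_1^\infty2y^{-3}\mathbf 1\{y_j\le y\}dy$, (6) and Lemma 3(b) yield
$$\mathbb EB_{k_*}\le n^{-1}+C\Psi_n\int_1^\infty y^{-2}dy\le CR_n.\tag{7}$$

(iv) *Proof of (a).* After the projection with index $k_*$, the error is at most $|\hat\mu_{k_*}-\mu|+\tau_{k_*}$. The projection of a number on an interval lies between that number and any point of the interval. So the error after step $k$ is at most the larger of the previous error and $(|\hat\mu_k-\mu|-\tau_k)_+$. Since $B_k\le B_{k_*}$ for $k\ge k_*$,
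$$|\hat\mu-\mu|\le2\tau_{k_*}+CB_{k_*}+\sum_{k\ge k_*}(|Z_k|-\tau_k)_+ .$$
Here $\tau_{k_*}\le\Lambda\varrho^{1/2}n^{-1/2}\le\Lambda R_n$. By (5),
$$\mathbb E(|Z_k|-\tau_k)_+\le\mathbb EZ_k^2/\tau_k\le C\Lambda^{-k/2}n^{-1/2},$$
which is summable in $k$. With (7), this proves (a).

(v) *Proof of (b).* Let $\pi_1=(1+\pi_0)/2$, $\varphi_0(O)=AY/\pi_1$ and $\chi(P)=\mu-\mathbb E_P\varphi_0$. The next lemma uses moment matching, as in [14,19]. The number of matched moments varies with the radius of the packing point.

**Lemma 7.** *If $0<\Delta<\Psi_n-1/n$, there are finitely supported priors $\Pi_\theta$, $\theta=\pm1$, on $\mathcal P(\mathcal S)$ such that:*

*(a) the two mixture laws of the observed sample are within $0.1$ in total variation;*

*(b) $\Pi_\theta\{\theta\chi(P)\ge c\Delta\}\ge0.99-C\log(e+n)/(n\Delta)$;*

*(c) $\int(\mathbb E_P\varphi_0)^2d\Pi_\theta\le C(1+\sqrt n\Delta)/n$;*

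*(d) $\int\mathbb E_P\{\varphi(O;r,a)-\varphi_0(O)\}^2d\Pi_\theta\le C\Delta^{\min(b_r,b_\pi)/b}$.*

Suppose that $\sqrt n\Psi_n$ exceeds a sufficiently large constant, and take $\Delta=\Psi_n/2$. By parts (b) and (c) and Chebyshev's inequality, $\theta\mu\ge c\Delta/2$ with $\Pi_\theta$-probability at least $0.9$. By part (a), the event $\{\theta T\le0\}$ has mixture probability at least $0.45$ for one value of $\theta$. For that value, $|T-\mu|\ge c\Delta/2$ with probability at least $0.35$.

Otherwise $R_n\le Cn^{-1/2}$. Take $X$ constant, $A=1$, and $Y\in\{-1,1\}$ with mean $\pm c/\sqrt n$. For small $c$, the two sample laws are within $1/2$ in total variation, and (b) follows again. ∎

*Proof of Theorem 2.*

(i) *Parts (a) and (b).* Part (a) follows from Theorem 1, (3) and dominated convergence. If $N(\varepsilon)=O(\varepsilon^{-2b})$, split the integral in (3) at $\varepsilon^b=n^{-1/2}$ to get $\Psi_n=O(n^{-1/2})$.

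Conversely, suppose that $\varepsilon^{2b}N(\varepsilon)\to D\in(0,\infty]$ along a sequence $\varepsilon\to0$. Fix $s\ge1$ and take $n=\lceil s\varepsilon^{-2b}\rceil$ in (3). Then
$$\limsup_n\sqrt n\Psi_n\ge\sqrt s\,\min\Big\{1,\frac D{s\log(e+s)}\Big\}.\tag{8}$$
If $D=\infty$, let $s\to\infty$ and apply Theorem 1(b). This proves (b).

(ii) *Necessity in (c).* If $N(\varepsilon)$ is not $o(\varepsilon^{-2b})$, then (8) lets us apply Lemma 7 along a subsequence with $\Delta=c_0n^{-1/2}$, for some fixed $c_0>0$. Assume (4), and put $T=\tilde\mu-n^{-1}\sum_i\varphi_0(O_i)$. Up to $o_P(n^{-1/2})$, the difference $T-\chi(P)$ is the centred sample mean of $\varphi(O;r,a)-\varphi_0(O)$. By Lemma 7(d), it is $o_P(n^{-1/2})$ under both mixtures. By Lemma 7(b), the sign of $T$ eventually recovers $\theta$ with probability at least $0.98$. This contradicts Lemma 7(a).

(iii) *Sufficiency in (c).* Let
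$$\Xi(t)=\sum_{j\ge1}\varepsilon_j^b\min\{1,N(\varepsilon_j/4)/t\}.$$
For each $\delta>0$ there is a finite $D_\delta$ with $N(\varepsilon_j/4)\le\delta\varepsilon_j^{-2b}+D_\delta$ for all $j$. Thus $\Xi(t)\le C\sqrt{\delta/t}+CD_\delta/t$, and $\Xi(t)=o(t^{-1/2})$. Choose $K\to\infty$ so slowly that $t=\lfloor m/K\rfloor\to\infty$ and $\sqrt n\,\Xi(t)\to0$.

Take $K$ disjoint blocks of size $t$ in each of $I_4$ and $I_5$. Let $\tilde r$ and $\tilde a$ be the averages of the corresponding copies of $\hat r_t$ and $\hat a_t$. Their conditional means $\bar r,\bar a$ are those of Lemma 5 with $\Phi(z)=z$ and $q=t$. Here $\beta\le C$, and Lemma 3(c) gives
$$\int\beta\,d\nu\le n^{-1}+C\,\Xi(t)=o(n^{-1/2}).$$
As $b_r,b_\pi>0$, the bounded functions $\bar r-r$ and $\bar a-a$ tend to zero in mean square. So do $\tilde r-r$ and $\tilde a-a$, whose conditional variances at each $w$ are at most $C/K$. Now
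$$\varphi(O;\tilde r,\tilde a)-\varphi(O;r,a)=(\tilde r-r)(1-A\tilde a)+A(\tilde a-a)(Y-r).$$
By H2 and the conditional independence of $\tilde r$ and $\tilde a$, this has second moment $o(1)$. Conditioning on the first five folds and using (1), we get
$$\frac1m\sum_{i\in I_6}\{\varphi(O_i;\tilde r,\tilde a)-\varphi(O_i;r,a)\}=-\int\pi(\tilde r-r)(\tilde a-a)d\nu+o_P(n^{-1/2}).$$

Expand the integral around $(\bar r,\bar a)$. There are three kinds of terms.

- The product of the two biases is at most $C\int\beta\,d\nu=o(n^{-1/2})$.
- Each of the two mixed terms is an average of $K$ conditionally independent centred variables. Apply Lemma 6 with $\omega$ a constant multiple of $\bar a-a$ or of $\bar r-r$. The second moment is $o(1)/(Kt)=o(1/n)$.
- The remaining term is an average of $K^2$ conditionally uncorrelated centred variables. Each is an orthogonal component of the third variable in Lemma 6, with $\omega=1$. The second moment is at most $C/(K^2t)=o(1/n)$.

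All these bounds are uniform over $\mathcal P(\mathcal S)$. Averaging $m^{-1}\sum_{I_6}\varphi(O_i;\tilde r,\tilde a)$ over the six cyclic permutations of the folds gives (4). The at most five unused units contribute $O_P(1/n)$. ∎

## 4. Some examples

### 4.1. Sets with regular entropy

**Table 1.** Minimax rates for a fixed set $\mathcal S$.

| Behaviour as $\varepsilon\to0$ | Order of $R_n$ |
|---|---|
| $N(\varepsilon)=O(\varepsilon^{-2b})$ | $n^{-1/2}$ |
| $N(\varepsilon)\asymp\varepsilon^{-2b}\log^\alpha(1/\varepsilon)$, $\alpha>0$ | $\{(\log n)^\alpha/(n\log\log n)\}^{1/2}$ |
| $N(\varepsilon)\asymp\varepsilon^{-p}$, $p>2b$ | $(n\log n)^{-b/p}$ |
| $\log N(\varepsilon)\asymp\varepsilon^{-1/s}$, $s>0$ | $(\log n)^{-sb}$ |

The first row is Theorem 2(b). For the second and third, let $\varepsilon_*^b$ be the stated rate. Then $N(\varepsilon_*)\asymp n\ell_n(\varepsilon_*)$. Evaluating the left side of (3) at $\varepsilon_*$, and splitting the integral there, shows that both sides have order $\varepsilon_*^b$. For the last row, take $\varepsilon=D(\log n)^{-s}$. A small $D$ gives $N(\varepsilon)\ge n^2$, and a large $D$ gives $N(\varepsilon/2)\le\sqrt n$, so (3) again applies.

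The last row covers a Hölder ball of curves of smoothness $s$ on $[0,1]$, with the uniform distance [24]. On this standard set of functional data, no estimate converges uniformly at a polynomial rate.

The indicator curves of subintervals of $[0,1]$, with the $L^2$ distance, have $N(\varepsilon)\asymp\varepsilon^{-4}$. For $b_r=b_\pi=1$, uniform root-$n$ consistency is possible on this set, but (4) is not.

Finally, let $\mathcal S$ consist of $k$ points at mutual distance one. Splitting the integral in (3) at $\varepsilon^b=n^{-1/4}$ gives $R_n\asymp n^{-1/2}+\min\{1,k/(n\log n)\}$. This recovers the rate of [14,15].

### 4.2. Two sets with the same entropy and different rates

Let $b=1$ and $k=\lfloor n^{3/4}\rfloor$. Theorem 1 allows the set to depend on $n$. With orthonormal vectors $e_i,f_i,f_{ijl}$ in a Hilbert space, define
$$\mathcal S_1=\{e_i+tf_i:i\le k,\ 0\le t\le1\},\qquad\mathcal S_2=\{e_i+2^{-j}f_{ijl}:i\le k,\ j\ge1,\ l\le2^j\}.$$
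Both satisfy $N(\varepsilon)\asymp k/\varepsilon$ for all $\varepsilon\le1$. In either set, radii below $n^{-3/8}$ contribute at most $n^{-3/8}$ to $\Psi_n$, and larger radii have $\ell_n\asymp\log n$.

On each segment of $\mathcal S_1$, the radii of a packing sum to at most $2$. Together with the left side of (3) at $\varepsilon=1$, this gives $R_n\asymp n^{-1/4}/\log n$.

In $\mathcal S_2$, take all points with $2^j\le n^{1/8}$, with radii $2^{-j}$ and weights $1/(n\ell_n(1))$. For large $n$ this is a weighted packing, and each value of $j$ contributes $k/(n\ell_n(1))$. Together with the right side of (3), this gives $R_n\asymp n^{-1/4}$.

So Theorem 1 cannot be restated in terms of the order of $N$ alone.

## 5. Discussion

### 5.1. Comments on the hypotheses

Theorem 1(a) of [2] assumes that $\nu(B(x,h))\ge c\phi(h)$ on $\mathcal S$, with a bandwidth $h_n$ such that $\sqrt n\phi(h_n)\to\infty$ and $h_n^{b_r}=O(n^{-1/2})$. Balls of radius $h_n$ around $2h_n$-separated points are disjoint. Hence
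$$N(2h_n)\le\frac1{c\phi(h_n)}=o(\sqrt n),$$
and monotonicity of $N$ gives $N(\varepsilon)=o(\varepsilon^{-b_r})$. For $b_r\le1$, this excludes even a line segment. Part (b) of that theorem implies $N(\varepsilon)=o(\varepsilon^{-b_\pi})$ in the same way.

Our Theorem 2(b) replaces these conditions by $N(\varepsilon)=O(\varepsilon^{-2(b_r+b_\pi)})$, which cannot be weakened in the model H0–H3. It needs no small-ball hypothesis. It also needs only two conditional moments, where part (a) of [2] bounds all of them. On the other hand, part (b) of [2] assumes only $\mathbb E[Y^2]<\infty$, which is weaker than H2.

For orders at most one, functions satisfying H3 extend to all of $\mathcal F$ with the same constants, by McShane's extension theorem. It then makes no difference whether H3 is required on $\mathcal S$ or almost everywhere. For larger orders, H3 remains a condition on increments, as in [2], and our lower bound uses its almost-everywhere form. It does not describe classes defined by derivatives.

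### 5.2. Limits and possible extensions

The lower bound concerns an unknown and unrestricted law of $X$ on $\mathcal S$. Faster rates can hold when that law is known or has a smooth density [4,5]. We have not determined the rate for a prescribed process such as Brownian motion.

The numerical constants in Section 2.4 were chosen to shorten the proof. With these values, the degree exceeds one only at sample sizes far beyond practice, so a practical version would need separate calibration. Theorem 2(c) gives asymptotic normality for a new estimate, and makes no claim about the kernel estimates of [2].

## References

[1] J.M. Robins, A. Rotnitzky, and L.P. Zhao, *Estimation of regression coefficients when some regressors are not always observed*, J. Amer. Statist. Assoc. 89 (1994), pp. 846–866.

[2] F. Ferraty, M. Sued, and P. Vieu, *Mean estimation with data missing at random for functional covariables*, Statistics 47 (2013), pp. 688–706.

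[3] D. Kurisu, T. Otsu, and M. Xu, *Nonparametric causal inference with functional covariates*, J. Bus. Econom. Statist. (2025), doi:10.1080/07350015.2025.2501563.

[4] J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart, *Semiparametric minimax rates*, Electron. J. Stat. 3 (2009), pp. 1305–1321.

[5] J. Robins, L. Li, R. Mukherjee, E. Tchetgen Tchetgen, and A. van der Vaart, *Minimax estimation of a functional on a structured high-dimensional model*, Ann. Statist. 45 (2017), pp. 1951–1987.

[6] L. Liu, R. Mukherjee, J.M. Robins, and E. Tchetgen Tchetgen, *Adaptive estimation of nonparametric functionals*, J. Mach. Learn. Res. 22 (2021).

[7] L. Liu, R. Mukherjee, W.K. Newey, and J.M. Robins, *Semiparametric efficient empirical higher order influence function estimators*, arXiv:1705.07577.

[8] W.K. Newey and J.M. Robins, *Cross-fitting and fast remainder rates for semiparametric estimation*, arXiv:1801.09138.

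[9] A. McClean, S. Balakrishnan, E.H. Kennedy, and L. Wasserman, *Double cross-fit doubly robust estimators: Beyond series regression*, arXiv:2403.15175.

[10] Z. Lin, P. Ding, and F. Han, *Estimation based on nearest neighbor matching: From density ratio to average treatment effect*, Econometrica 91 (2023), pp. 2187–2217.

[11] H. Holzmann and A. Meister, *Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations*, arXiv:2407.08494.

[12] P.M. Aronow and P. Lopatto, *Nearly-minimax variance estimation under rough random design*, arXiv:2607.13170.

[13] Y. Hou and Z. Li, *Minimax rates for pointwise CATE estimation: The role of design smoothness*, arXiv:2610.18623.

[14] Z. Zeng, S. Balakrishnan, Y. Han, and E.H. Kennedy, *Causal inference with high-dimensional discrete covariates*, arXiv:2405.00118.

[15] J. Tan and V. Syrgkanis, *CausalSmith: A formally grounded, self-improving agentic framework for automated research in causal inference*, arXiv:2607.22511, Section 6.2.

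[16] M. Christ, *A T(b) theorem with remarks on analytic capacity and the Cauchy integral*, Colloq. Math. 60/61 (1990), pp. 601–628.

[17] J.B.S. Haldane, *On a method of estimating frequencies*, Biometrika 33 (1945), pp. 222–225.

[18] J. Jiao, K. Venkat, Y. Han, and T. Weissman, *Minimax estimation of functionals of discrete distributions*, IEEE Trans. Inform. Theory 61 (2015), pp. 2835–2885.

[19] Y. Wu and P. Yang, *Chebyshev polynomials, moment matching, and optimal estimation of the unseen*, Ann. Statist. 47 (2019), pp. 857–883.

[20] V. Vovk, A. Gammerman, and G. Shafer, *Algorithmic Learning in a Random World*, Springer, New York, 2005.

[21] O.V. Lepskii, *On a problem of adaptive estimation in Gaussian white noise*, Theory Probab. Appl. 35 (1991), pp. 454–466.

[22] J. Hahn, *On the role of the propensity score in efficient semiparametric estimation of average treatment effects*, Econometrica 66 (1998), pp. 315–331.

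[23] C.J. Stone, *Consistent nonparametric regression*, Ann. Statist. 5 (1977), pp. 595–620.

[24] A.N. Kolmogorov and V.M. Tikhomirov, *ε-entropy and ε-capacity of sets in function spaces*, Uspekhi Mat. Nauk 14(2) (1959), pp. 3–86.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

## Appendix: Proofs of the lemmas

### A.1. Proof of Lemma 3

Almost surely, all pilot points belong to $\mathcal S$.

(i) *Part (a).* Let $D(x)$ be the distance from $x$ to the set of pilot points, and put $\eta(x)=\nu(B(x,D(x)))$. For $g<1$, let $\rho_g=\inf\{\rho:\nu(B(x,\rho))>g\}$. If $\eta(x)>g$, the closed ball of radius $\rho_g$ around $x$ contains no pilot point. This ball has mass at least $g$. So $\mathbb P(\eta(x)>g)\le(1-g)^m$, which gives the moment bound.

Fix $w'$ and divide the points $w$ into two groups.

Suppose first that $\lambda(x,x')>J(x)$, and put $j=J(x)+1$. Then $d(x,x')<\varepsilon_j/2$. Also $D(x)>\varepsilon_j$, because $d(x,\mathcal Z_j)>2\varepsilon_j$. Hence $D(x')>\varepsilon_j/2>d(x,x')$. This group therefore has mass at most $\eta(x')$.

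Otherwise $x$ and $x'$ share a cell of level $\lambda(x,x')$. Every $w''$ with $\sigma(w'')$ strictly between $\sigma(w)$ and $\sigma(w')$ lies in this cell, so $w''\prec_ww'$. If $F_\sigma$ is the distribution function of $\sigma(W)$, it follows that
$$F(w,w')\ge|F_\sigma(\sigma(w))-F_\sigma(\sigma(w'))|.$$
Since $F_\sigma(\sigma(W))$ is uniform, this group contributes at most $2/s$.

(ii) *Part (b).* Call $j$ *light* for $x$ if $n\ell_n(\varepsilon_j)\nu(\Gamma_j(x))\le y$. This holds whenever $y_j(x)\le y$. Let $j_*(x)$ be the smallest light level, and let $E$ be the set of $x\in\mathcal S$ for which one exists. Summing a geometric series, it suffices to show that
$$\int_E\varepsilon_{j_*(x)}^b\,\nu(dx)\le Cy\Psi_n .$$

Consider first the points with $j_*(x)\le J(x)$, and their cells $\Gamma_{j_*(x)}(x)$. By minimality of $j_*$, none of these cells is an ancestor of another in the tree. In particular they are disjoint. Take two of them, with levels $j\le j'$ and centres $z,z'$. We claim that $d(z,z')>\varepsilon_j/6$.

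This is clear if $j=j'$. Otherwise let $z^*$ be the ancestor of $z'$ at level $j+1$ (possibly $z'$ itself), and let $z''\ne z$ be the parent of $z^*$. Since $d(z^*,z)\ge d(z^*,z'')$ and $d(z,z'')>\varepsilon_j$, we have $d(z^*,z)>\varepsilon_j/2$. Also $d(z^*,z')\le\sum_{i>j}\varepsilon_i\le\varepsilon_j/3$. The claim follows.

Give the centre of each such cell $\Gamma$, of level $j$, the radius $\varepsilon_j/6$ and the weight $\nu(\Gamma)/y$. This is a weighted packing, so these points contribute at most $6^by\Psi_n$.

For the other points of $E$ we use a Vitali selection. For $j=0,\dots,n$ in turn, consider the points with $j_*(x)=j>J(x)$ that lie in no previously selected ball. Choose among them a maximal set with pairwise distances at least $\varepsilon_j/2$, and select the balls $\Gamma_j(x)=B(x,\varepsilon_j/2)$ around its points. By separability, we obtain countably many balls $B(x_i,\delta_i)$. They satisfy $d(x_i,x_{i'})\ge\max(\delta_i,\delta_{i'})$ for $i\ne i'$.

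Every point under consideration lies in a selected ball with $2\delta_i\ge\varepsilon_{j_*(x)}$. Enumerate the balls and assign each point to the first such ball. This gives disjoint sets $E_i\subseteq B(x_i,\delta_i)$. With weights $\nu(E_i)/y$, every finite subfamily is a weighted packing. So these points contribute at most $2^by\Psi_n$.

(iii) *Part (c).* If $v_j(x)\le g$, then $\nu(\Gamma_j(x))\le g$. There are at most $|\mathcal Z_j|\le N(\varepsilon_j/4)$ cells of level $j$. So the points with $v_j(x)\le g$ and $j\le J(x)$ have mass at most $gN(\varepsilon_j/4)$.

For the others, cover $\mathcal S$ by $N(\varepsilon_j/4)$ balls of radius $\varepsilon_j/4$. A covering ball that contains such a point $x$ lies in $\Gamma_j(x)$, and hence has mass at most $g$. ∎

### A.2. Proof of Lemma 4

We have $h_L(\cos\vartheta)=\sin^2(L\vartheta/2)/\sin^2(\vartheta/2)\ge L^2/4$ for $0<\vartheta\le1/L$. Since $1-\cos(1/L)\ge1/(3L^2)$, this gives $\int_0^1h_L^4\ge cL^6$. Also $0\le h_L(z)\le2/(1-z)$ on $[0,1)$. Hence
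$$\Phi_L(z)\le CL^{-6}z(1-z)^{-3}.$$
The second assertion follows, because $e^{-y}(1-e^{-y})^{-3}\le Cy^{-3}$ and $\Phi_L\le1$.

Let $\|\cdot\|$ be the sum of the absolute values of the coefficients of a polynomial. The recurrence $T_{L+1}=2zT_L-T_{L-1}$ gives $\|T_L\|\le3^L$. Write $T_L=\sum_kt_kz^k$. Since $\sum_kt_k=1$, we have $h_L=\sum_{k\ge1}t_k(1+\dots+z^{k-1})$, and so $\|h_L\|\le L3^L$. Therefore $\|\Phi_L\|\le CL^{-6}\|h_L\|^4\le C81^L$. ∎

### A.3. Proof of Lemma 5

Condition on $\mathcal G$, and fix $w$ with $x$ in a set of probability one on which H1–H3 hold. Let
$$G(w')=\int\mathbf 1\{w''\prec_ww'\}\,\pi(x'')\,\nu(dw'').$$
Since ties have probability zero, $G$ maps the measure $\pi\,d\nu$ to Lebesgue measure on $[0,\mathbb EA]$. Summing over the $t$ units gives
$$\mathbb E[\hat r_t(w)|\mathcal G]=\int t(1-G)^{t-1}r\,\pi\,d\nu,\qquad\mathbb E[\hat a_t(w)|\mathcal G]=1+\int t(1-G)^{t-1}(a-1)\,\pi\,d\nu,$$
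where we used $1-\pi=(a-1)\pi$.

For $g\le\mathbb EA$, let $r_w(g)$ and $a_w(g)$ be the conditional means of $r$ and $a$ given $G=g$, under the normalized measure $\pi\,d\nu$. For $g>\mathbb EA$, put $r_w(g)=0$ and $a_w(g)=1$. The two expectations above are the integrals of $r_w$ and $a_w$ against $t(1-g)^{t-1}$ on $[0,1]$.

Now $\sum_lc_l\,lq(1-g)^{lq-1}=-\frac{d}{dg}\Phi((1-g)^q)$ is a probability density on $[0,1]$. If $G^*$ has this density, then
$$\bar r(w)=\mathbb E\,r_w(G^*),\qquad\bar a(w)=\mathbb E\,a_w(G^*),\qquad\mathbb P(G^*\ge g)\le\Phi(e^{-qg}).$$

If $\lambda(x,x')<j$, then $G(w')\ge\pi_0v_j(x)$. Let $\rho(g)$ be the smallest $\varepsilon_j$ with $g<\pi_0v_j(x)$, or $1$ if there is none. By (2) and H1–H3, for almost every $g$,
$$|r_w(g)-r(x)|\le C\rho(g)^{b_r},\qquad|a_w(g)-a(x)|\le C\rho(g)^{b_\pi}.$$
Moreover,
$$\rho(g)^b\le\varepsilon_n^b+\sum_{j=1}^n\varepsilon_{j-1}^b\mathbf 1\{g\ge\pi_0v_j(x)\}.$$
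As $\varepsilon_n^b\le C/n$, we get $\mathbb E\rho(G^*)^b\le C\beta(x)$. Jensen's inequality completes the proof. ∎

### A.4. Proof of Lemma 6

Given all the $W_i$, we have $\mathbb P(\hat a_{t'}(w)>k)\le(1-\pi_0)^k$. So the fourth moment of $\hat a_{t'}(w)$ is bounded. Given all the $W_i$ and $A_i$, the second moment of $\hat r_t(w)$ is at most $M$.

Let $H$ be one of the first three variables. We use the Efron–Stein inequality [25, Theorem 3.1] conditionally on $\mathcal G$. It states that a function $H$ of independent variables satisfies $\operatorname{Var}H\le\sum_i\mathbb E(H-H^{(i)})^2$, whenever $H^{(i)}$ does not depend on the $i$th variable. Take for $H^{(i)}$ the value computed after deleting unit $i$.

Let $i$ be one of the $t$ units used from $I_4$. Deleting it can change $\hat r_t(w)$ only if no respondent among the other $t-1$ units precedes $W_i$. Given $\mathcal G$ and $W_i$, this event has probability at most
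$$\{1-\pi_0F(w,W_i)\}^{t-1}\le e^{-\pi_0tF(w,W_i)/2}.$$
Given all the $W$'s and $A$'s, the change has second moment at most $4M$. The factor from $I_5$, if present, is conditionally independent of the change and has bounded second moment. Minkowski's integral inequality gives
$$\mathbb E[(H-H^{(i)})^2|\mathcal G,W_i]^{1/2}\le C\,Q_\omega(W_i),\qquad Q_\omega(w')=\int|\omega(w)|e^{-ctF(w,w')}\nu(dw).$$

The same bound holds for a unit of $I_5$, with $t'$ in place of $t$. Indeed, the change in $\hat a_{t'}(w)$ vanishes outside the analogous event, and is at most the value of the estimate after deletion. The Cauchy–Schwarz inequality and the fourth-moment bound then apply.

Given $\mathcal G$, the variable $F(w,W_i)$ is uniform for each $w$. Hence $\mathbb EQ_\omega(W_i)\le C\bar\omega/t$. By Lemma 3(a), $\mathbb EQ_\omega(W_i)^3\le C/t^3$. Therefore
$$\mathbb EQ_\omega^2\le(\mathbb EQ_\omega)^{1/2}(\mathbb EQ_\omega^3)^{1/2}\le C\bar\omega^{1/2}/t^2 .$$
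Summing over the units gives the bound $C\bar\omega^{1/2}(1/t+1/t')$.

For the fourth variable, condition first on the first five folds. The expected conditional variance is at most $C\bar\omega/m$. By (1), the conditional mean is $\int\omega r\,d\nu$ minus the third variable, which has just been treated. ∎

### A.5. Proof of Lemma 7

Choose a weighted packing whose value exceeds $\Delta+1/n$. Remove one of its points and call it $x_0$. This lowers the value by at most $1/n$. Scale down the remaining weights so that $\sum_ip_i\delta_i^b=\Delta$. Put $L_i=\lceil\ell_n(\delta_i)\rceil$. Then
$$np_iL_i\le2,\qquad n\delta_i^{2b}e^{-L_i}\le1,\qquad L_i\le C\min\{\log(e+n),\,1+\sqrt n\delta_i^b\}.\tag{A1}$$

(i) *A variable with vanishing signed moments.* For each $L\ge1$ there is a finitely supported pair $(\xi,\zeta)$, with $\zeta=\pm1$, such that
$$0\le\xi\le3L^2,\quad\mathbb E\xi=1,\quad\mathbb E[\zeta\xi]\ge\tfrac13,\quad\mathbb E[\zeta\xi^l]=0\ \ (2\le l\le L+1).\tag{A2}$$

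To construct it, consider the polynomial $T_L(1-(s-1)/L^2)$. It equals $(-1)^k$ at points $s_k$ with $1=s_0<\dots<s_L=1+2L^2$. Let $g_k=\prod_{l\ne k}s_l/(s_l-s_k)$ be the Lagrange weights for evaluation at $0$. They sum to one, and $g_k$ has sign $(-1)^k$. Hence
$$1\le\Sigma:=\sum_k|g_k|=T_L(1+L^{-2})\le\cosh\sqrt2<3.$$
Give $(s_k,(-1)^k)$ the probability $|g_k|/(\Sigma s_k)$, and put the remaining mass at $(0,1)$. Then $\mathbb E\xi=1$ and $\mathbb E[\zeta\xi^l]=\Sigma^{-1}\sum_kg_ks_k^{l-1}$ for $l\ge1$. This proves (A2).

(ii) *The priors.* Let $\tau=(1-\pi_0)/8$ and $\gamma=10^{-5}$. We take $Y=\pm1$, so that the observation at a given covariable value is $AY\in\{0,1,-1\}$. For $|s|,|s'|\le\tau$, consider the law
$$f_{s,s'}(\pm1)=\tfrac12(\pi_1+s\pm s'),\qquad f_{s,s'}(0)=1-\pi_1-s.$$
It corresponds to a MAR model with $\pi=\pi_1+s\ge\pi_0$ and $r=s'/(\pi_1+s)$, where $|r|\le3|s'|$. The ratio $f_{s,s'}/f_{0,0}$ is affine in $(s,s')$ and lies in $[1/2,3/2]$. Its partial derivatives are bounded by $1/(4\tau)$.

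Independently for each $i$, draw $(\xi_i,\zeta_i)$ as in (A2) with $L=L_i$, and an independent fair sign $e_i$. Set
$$s_i=e_i\tau\delta_i^{b_\pi},\qquad s_i'=-\theta\zeta_ie_i\tau\delta_i^{b_r},\qquad\Omega=1+\gamma\sum_ip_i\xi_i .$$
Under $P$, the covariable equals $x_0$ with probability $1/\Omega$, and $x_i$ with probability $\gamma p_i\xi_i/\Omega$. The conditional law of $AY$ is $f_{0,0}$ at $x_0$ and $f_{s_i,s_i'}$ at $x_i$. The separation of the points and $6\tau\le1$ give H3. So $P\in\mathcal P(\mathcal S)$. Let $\Pi_\theta$ be the law of $P$.

(iii) *Parts (b)–(d).* Direct calculation gives $\chi(P)=\theta\gamma V_1/\Omega$ and $\mathbb E_P\varphi_0=\gamma V_2/\Omega$, where
$$V_1=\sum_i\frac{p_i\xi_i\zeta_i\tau^2\delta_i^b}{\pi_1(\pi_1+s_i)},\qquad V_2=\sum_i\frac{p_i\xi_is_i'}{\pi_1}.$$
By (A2), $\mathbb EV_1\ge\tau^2\Delta/3$ and $\mathbb E\xi_i^2\le3L_i^2$. Also $\mathbb EV_2=0$. Using (A1),
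$$\operatorname{Var}V_1\le C\sum_ip_i^2L_i^2\delta_i^{2b}\le\frac{C\Delta\log(e+n)}n,\qquad\mathbb EV_2^2\le\frac Cn\sum_ip_iL_i\le\frac{C(1+\sqrt n\Delta)}n.$$
We always have $\Omega\ge1$, and $\Omega\le2$ with probability at least $1-\gamma$. This gives (c), and Chebyshev's inequality gives (b).

Let $b_0=\min(b_r,b_\pi)$. The difference $\varphi(O;r,a)-\varphi_0(O)$ vanishes at $x_0$ and is bounded by $C\delta_i^{b_0}$ at $x_i$. So the quantity in (d) is at most $C\sum_ip_i\delta_i^{b_0}\le C\Delta^{b_0/b}$, by Jensen's inequality.

(iv) *Part (a).* First let the sample size be Poisson with mean $8n\Omega$. Under either mixture, the data at the different points $x_i$ are then independent. The law of the data at $x_0$ does not depend on $\theta$.

Fix another point and drop its index. Its number of observations is Poisson with random mean $t=8n\gamma p\xi$. By (A1) and (A2), $t\le48\gamma L$. With sums over $e,e'=\pm1$, define
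$$\bar f_k=\frac14\sum_{e,e'}f^{\otimes k}_{e\tau\delta^{b_\pi},\,e'\tau\delta^{b_r}},\qquad D_k=\frac14\sum_{e,e'}ee'f^{\otimes k}_{e\tau\delta^{b_\pi},\,e'\tau\delta^{b_r}}.$$
Given $(\xi,\zeta)$ and the count $k$, the observations have law $\bar f_k-\theta\zeta D_k$. Since $f$ is affine, $D_0=D_1=0$. Bounding the mixed second derivative of $f^{\otimes k}_{s,s'}$ gives
$$|D_k|\le\tfrac1{16}\delta^bk^2(3/2)^kf_{0,0}^{\otimes k}.$$
As $\bar f_k\ge2^{-k}f_{0,0}^{\otimes k}$, summation over the outcomes yields $\sum D_k^2/\bar f_k\le9^k\delta^{2b}$.

Let $u_k=\mathbb E[e^{-t}t^k/k!]$ and $u_k'=\mathbb E[\zeta e^{-t}t^k/k!]$, so that $|u_k'|\le u_k$. The data at this point have probability function $u_k\bar f_k-\theta u_k'D_k$. The squared Hellinger distance $\sum(\sqrt{p_+}-\sqrt{p_-})^2$ between two probability functions is at most $\sum(p_+-p_-)^2/(p_++p_-)$. Here it is therefore at most
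$$2\delta^{2b}\sum_{k\ge2}9^k|u_k'|.$$
Expand $e^{-t}$ in $u_k'$. By (A2), all powers $t^l$ with $2\le l\le L+1$ disappear. Hence
$$\sum_{k\ge2}9^k|u_k'|\le\sum_{l\ge L+2}\frac{10^l\,\mathbb Et^l}{l!}\le10\,\mathbb E[t]\sum_{l\ge L+1}\frac{(480\gamma L)^l}{l!}\le80n\gamma p\,e^{-L}.$$
The last step uses $l!\ge(L/e)^l$ and $480e^2\gamma<1$, where $e$ is now the base of the natural logarithm.

By (A1), the squared Hellinger distance at $x_i$ is at most $160\gamma p_i$. It is subadditive over independent components. So the total variation distance between the two Poisson mixtures is at most $\sqrt{160\gamma}=0.04$.

Finally, since $\Omega\ge1$, the Poisson sample has fewer than $n$ units with probability at most $e^{-4n}<0.02$. Otherwise its first $n$ units, taken in random order, form a sample from $P$. The two fixed-size mixtures are thus within $0.04+2(0.02)<0.1$ in total variation. ∎
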